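# THE PRICE OF NESTED KNOTS FOR SMOOTHING SPLINES ON ARBITRARY STREAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic penalized splines insert knots and never remove them. We ask how many knots are needed if the modified target function must approximate that of the smoothing spline on every data stream. We first show that one plus the degrees of freedom of a smoothing spline is comparable to the optimal cost of a facility location problem on the design. Relative to this benchmark, the best randomized insertion scheme has a worst-case overhead of exact order $\log n/\log\log n$. The overhead disappears if knots may be discarded: a deterministic one-pass algorithm storing $O(K)$ real numbers approximates every smoothing spline whose degrees of freedom are a small fraction of $K$. The results hold for Sobolev penalties of order $s$ on $[0,1]^d$ when $s-d/2$ is positive and not an integer, which includes the usual univariate splines.

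*Key words and phrases:* Degrees of freedom, facility location, knot insertion, smoothing spline, streaming data.

## 1. Introduction

A smoothing spline balances fidelity to the data against roughness. Given observations $(x_i,y_i)$, $i\le n$, with $x_i\in[0,1]$, it is the minimizer $\hat f_n$ of

$$L_n(g)+\lambda J(g),\qquad L_n(g)=\sum_{i=1}^n\{y_i-g(x_i)\}^2,\qquad J(g)=\int_0^1 g^{(q)}(x)^2dx. \tag{1.1}$$

It has a knot at every design point, although its degrees of freedom $\mathrm{df}_n(\lambda)$, the trace of the hat matrix, are usually far fewer than $n$.

For streaming data, Xue and Yao (2022) use nested knot sets $\kappa_1\subseteq\kappa_2\subseteq\cdots$ and replace $L_n$ by

$$\sum_{i=1}^n\{y_i-P_ig(x_i)\}^2, \tag{1.2}$$

where $P_i$ projects onto the splines with knots $\kappa_i$. Each observation is thus frozen at the resolution available when it arrived. They obtain the optimal convergence rate when the design settles to a positive density and the mesh shrinks at a prescribed speed. Yi, Wang and Zhao (2026) carry the construction over to likelihoods. Zhang and Simon (2022) and Quan and Lin (2024) give other one-pass estimators with nearly minimal memory. All of these results assume a stable design distribution.

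Without that assumption, nestedness may be a real constraint, since a knot that is needed now can become useless later. How many nested knots does a target function like (1.2) need, compared with $\mathrm{df}_n$, when the design and its order are arbitrary? Can one do better by giving knots up?

We answer both questions, for (1.1) and for the multivariate penalties in Assumption 1.

1. For every design, $1+\mathrm{df}_n(\lambda)$ is comparable to $\min_Z\{|Z|+\lambda^{-1}\sum_i\operatorname{dist}(x_i,Z)^{2q-1}\}$. This is a facility location cost.
2. A randomized insertion rule approximates the target function with $O\{(1+\mathrm{df}_n)\log n/\log\log n\}$ knots in expectation, on any stream fixed in advance. No rule that freezes its observations has a better worst-case order, whatever linear functionals it uses in place of $P_ig(x_i)$.
3. If knots may be discarded, $O(K)$ stored real numbers suffice, deterministically and simultaneously for all $\lambda$ with $1+\mathrm{df}_n(\lambda)$ at most a small multiple of $K$.

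The closest guarantees for arbitrary designs come from matrix approximation. The one-pass algorithm of Calandriello, Lazaric and Valko (2017) keeps a random dictionary of order $\mathrm{df}_n\log n$, and its space bound is the square of that size. The deterministic ridge sketch of Shi and Phillips (2021) has an error bound of the same form as ours, but stores $K$ vectors of the ambient dimension. Cohen, Musco and Pachocki (2016) show that irrevocable row selection costs a logarithm for general matrices. These results apply beyond Sobolev penalties. For our penalties, we know of no earlier one-pass guarantee with memory linear in $\mathrm{df}_n$, and no sharp bound for nested knots.

The ratio $\log n/\log\log n$ is that of online facility location (Meyerson (2001); Fotakis (2008)), where merging facilities is also known to remove it (Fotakis (2006)). We borrow Meyerson's sampling rule and the shape of the hard instance. Those results do not imply ours. A clustering cost controls only the trace of the approximation error, whereas we need its operator norm, and our lower bound must cover functionals that are not attached to any point.

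Section 2 describes the algorithms, and Section 3 states the results. The proofs are in Section 4. We report no numerical study.

## 2. Proposed Methodology and Algorithms

### 2.1. Surrogate target functions

Let $\Omega=[0,1]^d$ with the maximum norm $\|\cdot\|$, and let $J$ be a penalty on the Sobolev space $H^s(\Omega)$. Put

$$\beta=s-d/2,\qquad \gamma=2\beta,\qquad p=\lfloor s\rfloor,$$

and suppose that $\beta$ is positive and not an integer. In (1.1), $d=1$, $s=p=q$ and $\gamma=2q-1$. Write $\mathbb P_p$ for the polynomials of degree at most $p$. A *dyadic* number is one of $1,1/2,1/4,\ldots$.

A *surrogate* is a continuous nonnegative quadratic form $\tilde L_n$ in the pair $(y,g)$, where $y=(y_1,\ldots,y_n)$. It has *tolerance* $\tau$ if

$$\big|\tilde L_n(g)^{1/2}-L_n(g)^{1/2}\big|\le\{\tau J(g)\}^{1/2}\quad\text{for all }y\text{ and }g. \tag{2.1}$$

The associated estimate $\tilde f_n$ minimizes $\tilde L_n+\lambda J$. Proposition 1 shows that it is close to $\hat f_n$ when $\tau/\lambda$ is small.

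An *insertion scheme* chooses a bounded linear functional $\ell_i$ after seeing the first $i$ observations, possibly at random, and never revises it. Its surrogate is $\sum_i(y_i-\ell_ig)^2$, for which (2.1) is equivalent to

$$\sum_{i=1}^n\{g(x_i)-\ell_ig\}^2\le\tau J(g)\quad\text{for all }g. \tag{2.2}$$

The scheme has tolerance $\tau$ if (2.2) holds almost surely, for every stream and every $n$. Its *size* $D_n$ is the dimension of the span of $\ell_1,\ldots,\ell_n$.

The target function (1.2) is of this form, and $D_n$ is at most the dimension of the current spline space. If its mesh width tends to zero, requiring (2.2) on each current spline space is the same as requiring it on $H^q$, by density.

### 2.2. Dynamic knot insertion

A *pole* is a pair $(c,R)$ consisting of a *center* $c\in\Omega$ and a dyadic *reach* $R$. For dyadic $r$, let $U_r=\{x\in\Omega:\|x-c\|\le2r\}$. Map a fixed unisolvent set for $\mathbb P_p$ affinely from the unit cube to the rectangle $U_r$, and let $\sum_\alpha b_\alpha(r)(x-c)^\alpha$ interpolate $g$ there. Define

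$$\Pi_{c,R}\,g(x)=\sum_{|\alpha|<\beta}\Big\{\lim_{r\to0}b_\alpha(r)\Big\}(x-c)^\alpha+\sum_{\beta<|\alpha|\le p}b_\alpha(R)(x-c)^\alpha. \tag{2.3}$$

The low-order coefficients are Taylor coefficients at $c$, and the others are measured at scale $R$. This lets one polynomial serve observations at all distances up to $2R$ from $c$.

Partition $\Omega$ into half-open dyadic cubes at each scale, closing them at the upper boundary of $\Omega$. The *owner* of a cube is the oldest knot in it. The reach $R_\xi$ of a knot $\xi$ is the side of the largest cube that it owns. Later insertions do not change it.

**Algorithm 1.** Fix $\tau>0$, start with the single knot $0$, and give every dyadic cube a zero counter. When $x_i$ arrives, let $\delta_i$ be its distance to the knots.

1. With probability $p_i=\min(1,\delta_i^\gamma/\tau)$, insert $x_i$ as a knot. If $x_i$ is now a knot, put $\ell_ig=g(x_i)$ and go to the next observation.
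2. Otherwise, let $Q$ be the dyadic cube of side $r\in[\delta_i,2\delta_i)$ containing a nearest knot, and let $\xi$ be its owner. Put $\ell_ig=\Pi_{\xi,R_\xi}g(x_i)$, and add $\delta_i^\gamma$ to the counter of $Q$.
3. If that counter exceeds $\tau$, insert as knots all points of $\Omega\cap r\mathbb Z^d$ within distance $2r$ of $Q$.

For (1.1), the resulting estimate is a spline of degree $2q-1$ with at most $2q+1$ knots, counted with multiplicity, for each inserted knot.

### 2.3. Discarding knots

A *box* of dyadic radius $r$ is a cube $c+[-r,r]^d$ with $c\in\Omega\cap r\mathbb Z^d$. Let $I_r(x)$ be the box of radius $r$ whose center is nearest to $x$ in each coordinate, with ties rounded up. Then $I_{r/2}(x)\subset I_r(x)$.

A *run* has a threshold $\tau$ and an integer budget $M\ge3^d$, and reads weighted observations $(x,y,w)$. It maintains the following objects.

- A family $\mathcal T$ of boxes, initially those of radius one.
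- A counter for each box outside $\mathcal T$, initially zero. Only positive counters are stored.
- A set of *buckets*. Each has a *base* box, a reach, and the sums over its observations of $wx^\alpha$ for $|\alpha|\le2p$, of $wyx^\alpha$ for $|\alpha|\le p$, and of $wy^2$. Its pole consists of the center of its base and its reach.

Each box entering $\mathcal T$, including the initial ones, receives an empty bucket with that box as base and its radius as reach. Then the following rule is applied as long as possible. If the base of $B'$ lies strictly inside the base of $B$, and the reach of $B'$ is at least half the radius of the base of $B$, merge the two buckets. The result has the base of $B'$, the larger reach, and the added sums. We shall see that $\mathcal T$ is determined by the bases, so it need not be stored.

An observation is processed as follows.

1. Let $I=I_r(x)$ be the largest box of this form outside $\mathcal T$. Add $wr^\gamma$ to its counter. If the counter exceeds $\tau$, put $I$ and all boxes containing it into $\mathcal T$, discard their counters, update the buckets, and repeat this step.
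2. Call the final $I$ the *home* of the observation. Add the observation to a bucket whose base lies in $I_{2r}(x)$ and whose reach is at least $2r$.
3. If $M+1$ counters are positive, subtract the smallest of their values from each of them.

Let $\Delta$ be the sum of the smallest values used in step 3 so far. The run *fails* if, after an observation, $\Delta>\tau$ or there are more than $M$ buckets. Step 3 is the device of Misra and Gries (1982), and the capped boxes resemble the q-digest of Shrivastava et al. (2004).

A measure $\nu$ on $U_R$ has *load* $\Lambda$ at the pole $(c,R)$ if

$$\nu\{x:r<\|x-c\|\le2r\}\le\Lambda r^{-\gamma}\quad\text{for every dyadic }r\le R.$$

Put $C_1=2\cdot8^d3^\gamma/(1-2^{-\gamma})$. For $t\ge\tau$, a *$t$-summary* of a run that has not failed consists of one finitely supported measure $\nu_B$ for each bucket $B$, such that:

- $\nu_B$ has the stored moments of degree at most $2p$, and has load $C_1t$ at the pole $(c_B,R_B)$;
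- $\sum_B\int\|z-c_B\|^\gamma d\nu_B(z)\le Mt$;
- there are at most $(\dim\mathbb P_{2p}+2)M$ atoms in total.

These conditions involve only stored quantities. An atom $z$ of $\nu_B$ is treated as an observation with weight $\nu_B\{z\}$ and response $\hat\pi_B(z)$, where $\hat\pi_B\in\mathbb P_p$ is a weighted least squares polynomial for the bucket. The residual sums of squares are added to a running constant $e$. The *first summary* is a $t$-summary for the least $t\in\{\tau,2\tau,4\tau,\ldots\}$ that admits one. All free choices are made by fixed rules that ignore the responses.

**Algorithm 2.** Let $M=C_0K$, where $C_0$ and a constant $A$ are fixed in Section 4.5. To *restart from level $t$* on a weighted data set, try runs on it with thresholds $At,A^2t,\ldots$, and keep the first that does not fail.

1. Store the data exactly, pooling tied design points, until there are $M+1$ distinct ones. If $\delta$ is their least mutual distance, restart on them from level $(\delta/2)^\gamma$.
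2. Feed each new observation to the current run. If the run fails, undo that observation and compute the first summary, of level $t$ say. Restart from level $t$ on this summary followed by the observation.
3. When an estimate is requested, output the first summary of the current run, or the pooled data during step 1.

Restarting with growing thresholds is familiar from streaming clustering (Charikar, O'Callaghan and Panigrahy (2003)).

## 3. Theoretical Results

No condition is placed on the design. The penalty satisfies the following.

**Assumption 1.** *The number $s-d/2$ is positive and not an integer. The penalty $J$ is a quadratic form on $H^s(\Omega)$, and for some subspace $\mathcal N\subseteq\mathbb P_p$, $J(g)$ lies between positive constant multiples of $\inf_{u\in\mathcal N}\|g-u\|_{H^s}^2$.*

This covers (1.1) for every $q\ge1$, and Matérn kernels of noninteger smoothness in every dimension. It excludes the planar thin-plate spline. Constants written $C$ or $c$ are positive and depend only on $d$, $s$ and $J$.

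For a finite measure $\mu$ on $\Omega$, define

$$\Phi_Z(\mu)=\int\operatorname{dist}(x,Z)^\gamma d\mu(x),\qquad F_\mu(\tau)=\min_Z\{|Z|+\Phi_Z(\mu)/\tau\},$$

where $Z$ ranges over the nonempty finite subsets of $\Omega$. Write $F_n$ when $\mu$ is the counting measure of $x_1,\ldots,x_n$. The quantity $F_\mu(\tau)$ is nondecreasing in $\mu$ and nonincreasing in $\tau$, while $\tau F_\mu(\tau)$ is nondecreasing in $\tau$.

**Theorem 1.** *Under Assumption 1, for every design and every $\lambda>0$,*

$$cF_n(\lambda)\le1+\mathrm{df}_n(\lambda)\le CF_n(\lambda).$$

Taking $Z$ to be a grid gives

$$F_n(\lambda)\le C\{1+(n/\lambda)^{d/(2s)}\}, \tag{3.1}$$

which recovers the usual worst-case bound; see Janz, Akhavan and Tsybakov (2026) for such bounds. Theorem 1 gives the order for each individual design. It is related to the local bandwidth of Silverman (1984), and to the counting of eigenvalues by cubes in Fefferman (1983).

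The next theorem determines the price of nested knots.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Algorithm 1 has tolerance $C\tau$. For every fixed stream and $n\ge16$,*

$$ED_n\le C\min\Big[\{1+\mathrm{df}_n(\tau)\}\frac{\log n}{\log\log n},\ 1+(n/\tau)^{d/(2s)}\Big].$$

*(b) Let $n\ge C$, $\tau\ge1$ and an integer $k\ge1$ satisfy $\tau k^{2s/d}\le n^{1/2}$. For every insertion scheme of tolerance $\tau$, there is a fixed stream of length $n$ with*

$$\mathrm{df}_n(\tau)\le Ck\qquad\text{and}\qquad ED_n\ge ck\frac{\log n}{\log\log n}.$$

Part (b) applies to (1.2) with any knot rule that achieves (2.2). It concerns the approximation of the target function, and is not a lower bound on risk. Part (a) uses the functionals (2.3) in place of the $H^1$ projections of Xue and Yao (2022). Its second bound shows that there is no overhead when $\mathrm{df}_n$ has the largest possible order.

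**Theorem 3.** *Suppose that Assumption 1 holds, and let $K\ge1$ be an integer. Algorithm 2 is deterministic and stores at most $CK$ real numbers between observations. For every stream and every $n$, it outputs at most $CK$ weighted observations $(z_j,y_j',v_j)$ and a number $e\ge0$ such that*

$$\tilde L_n(g)=e+\sum_jv_j\{y_j'-g(z_j)\}^2$$

*is a surrogate with a tolerance $\tau_n\le CnK^{-2s/d}$ that also satisfies*

$$\frac{\tau_n}{\lambda}\le C\,\frac{1+\mathrm{df}_n(\lambda)}{K}\qquad\text{for every }\lambda\text{ with }\mathrm{df}_n(\lambda)\le K.$$

Thus $\tilde f_n$ is an ordinary weighted smoothing spline on $O(K)$ points, and $\lambda$ may be chosen after the data have been discarded. The order $K$ is necessary. If $K$ distinct design points are each repeated $w$ times, then $\mathrm{df}_n\le K$, but any surrogate that depends on $g$ through fewer than $K$ functionals has tolerance at least proportional to $w$.

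The stored numbers are coordinates, scales, moments and counters, in exact arithmetic. Finding a summary is a constrained moment problem, and we do not bound its running time.

It remains to translate tolerance into statistical terms. Put $\|g\|_\lambda^2=\sum_ig(x_i)^2+\lambda J(g)$. For a bounded linear functional $\psi$, let $v(\psi)=\sup_g\psi(g)^2/\|g\|_\lambda^2$. Up to the error variance, this is the posterior variance of $\psi$ in the Bayesian model for splines (Wahba (1990)).

**Proposition 1.** *Suppose that Assumption 1 holds, that no nonzero element of $\mathcal N$ vanishes on the design, and that a surrogate has tolerance $\tau\le\lambda/36$. With $\theta=36\tau/\lambda$,*

$$\|\tilde f_n-\hat f_n\|_\lambda^2\le\theta\min_g\{L_n(g)+\lambda J(g)\}\quad\text{for all }y. \tag{3.5}$$

*Suppose further that the design and the surrogate form are fixed, and that $y_i=f_0(x_i)+\varepsilon_i$ with $f_0\in H^s(\Omega)$ and uncorrelated centered errors of variance at most $\sigma^2$. Then*

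$$E\{\psi(\tilde f_n-\hat f_n)\}^2\le\theta\,v(\psi)\{\lambda J(f_0)+\sigma^2\}\quad\text{for every }\psi,$$

$$E\sum_i\{\tilde f_n(x_i)-\hat f_n(x_i)\}^2\le\theta\{\lambda J(f_0)+\sigma^2\mathrm{df}_n(\lambda)\}.$$

The last expression in braces is the standard bound on the total risk of $\hat f_n$ at the design points. With $K$ a large constant multiple of $1+\mathrm{df}_n(\lambda)$, the streaming error is a small fraction of that bound.

## 4. Supplementary Material: Proofs

### 4.1. Two approximation lemmas

Let $\operatorname{osc}(g,U)=\inf_{\pi\in\mathbb P_p}\sup_U|g-\pi|$. Write $3I$ for the threefold dilation of a box $I$ about its center, and $r_I$ for its radius. Fix a smooth $\phi$ with compact support in $(-1,1)^d$ and $0\le\phi\le1=\phi(0)$. The first lemma is classical; see Dorronsoro (1985) for part (a).

**Lemma 1.** *(a) We have $\sum_Ir_I^{-\gamma}\operatorname{osc}(g,3I\cap\Omega)^2\le CJ(g)$, where the sum is over all boxes.*

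*(b) For disjoint open balls with centers $z_b$ and radii $r_b\le1$, the functions $\phi_b=r_b^\beta\phi\{(\cdot-z_b)/r_b\}$ satisfy $J(\sum_ba_b\phi_b)\le C_*\sum_ba_b^2$ for a constant $C_*$.*

*Proof.* (a) Subtract an element of $\mathcal N$, and extend $g$ to $\mathbb R^d$ with squared $H^s$ norm at most $CJ(g)$. Take a Littlewood–Paley decomposition $g=\sum_{k\ge0}g_k$, with $g_k$ of frequency at most $C2^k$. Then $m_k=2^{ks}\|g_k\|_{L^2}$ satisfies $\sum m_k^2\le CJ(g)$.

Define the seminorm $\omega_j$ by $\omega_j(g)^2=\sum_{r_I=2^{-j}}\operatorname{osc}(g,3I)^2$. For $k\le j$, the Bramble–Hilbert lemma gives $\omega_j(g_k)\le C2^{-j(p+1-d/2)}2^{k(p+1)}\|g_k\|_{L^2}$. For $k>j$, the Sobolev inequality on cubes of side $2^{-k}$ gives $\omega_j(g_k)\le C2^{kd/2}\|g_k\|_{L^2}$. Hence

$$2^{j\beta}\omega_j(g)\le C\sum_{k\le j}2^{-(j-k)(p+1-s)}m_k+C\sum_{k>j}2^{-(k-j)\beta}m_k,$$

and Young's inequality completes the proof.

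(b) For $\sigma=0$ and $\sigma=p+1$, disjointness of the supports gives

$$\Big\|\sum_bu_b\phi\{(\cdot-z_b)/r_b\}\Big\|_{H^\sigma(\mathbb R^d)}^2\le C\sum_bu_b^2r_b^{d-2\sigma}.$$

Interpolate to $\sigma=s$, and take $u_b=a_br_b^\beta$. ∎

Call a family of poles *admissible* if each box of radius $r$ contains the centers of at most $5^d$ poles of reach at least $r$.

**Lemma 2.** *The map (2.3) is well defined, bounded and linear, and $\Pi_{c,R}g(c)=g(c)$. If the poles $(c_B,R_B)$ are admissible and $\nu_B$ has load $\Lambda$ at $(c_B,R_B)$, then*

$$\sum_B\int(g-\Pi_{c_B,R_B}g)^2d\nu_B\le C\Lambda J(g).$$

*In particular, $\{g(x)-\Pi_{c,1}g(x)\}^2\le C\|x-c\|^\gamma J(g)$.*

*Proof.* Fix a pole, and put $a_r=r^{-\beta}\operatorname{osc}(g,U_r)$. Since $U_r\subset3I_r(c)$, Lemma 1 gives $\sum_ra_r^2\le CJ(g)$.

The rectangle $U_r$ contains $c$ and has sides between $r$ and $4r$. The interpolant on $U_r$ differs from $g$ there by at most $Cr^\beta a_r$. Comparing consecutive interpolants on $U_{r/2}$ gives

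$$|b_\alpha(r)-b_\alpha(r/2)|\le Cr^{\beta-|\alpha|}a_r.$$

So the limits in (2.3) exist. Sum these increments over the scales below $r$ when $|\alpha|<\beta$, and over the scales between $r$ and $R$ when $|\alpha|>\beta$. With $\eta=\operatorname{dist}(\beta,\mathbb Z)>0$, we obtain, for $r\le R$,

$$\sup_{U_r}|g-\Pi_{c,R}g|\le Cr^\beta\sum_{t\le R}\min(t/r,r/t)^\eta a_t,$$

where $t$ is dyadic. This proves boundedness, and letting $r\to0$ gives $\Pi_{c,R}g(c)=g(c)$.

Now square, integrate over the shells $r<\|x-c\|\le2r$, and apply Young's inequality. This gives $\int(g-\Pi_{c,R}g)^2d\nu\le C\Lambda\sum_{t\le R}a_t^2$. When we sum over an admissible family, each box occurs as $I_t(c_B)$ at most $5^d$ times, so Lemma 1(a) applies. The last assertion is the case of one pole and a unit point mass. ∎

### 4.2. Proof of Theorem 1

Let $H$ be the hat matrix and $Vg=(g(x_i))_{i\le n}$. Then $0\le H\le I$, and

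$$u^{\mathrm T}Hu=\sup_g\{2u^{\mathrm T}Vg-\|Vg\|_2^2-\lambda J(g)\}. \tag{4.1}$$

*Upper bound.* Let $Z$ attain $F_n(\lambda)$, and let $c_i\in Z$ be nearest to $x_i$. The vectors $(\Pi_{c_i,1}g(x_i))_{i\le n}$ form a subspace $W$ of dimension at most $C|Z|$. The functionals $e_i(g)=g(x_i)-\Pi_{c_i,1}g(x_i)$ satisfy $\|e_i\|_*^2\le C\|x_i-c_i\|^\gamma$ by Lemma 2, where $\|\cdot\|_*$ is the Hilbert norm dual to $J^{1/2}$.

For $u\perp W$, (4.1) gives $u^{\mathrm T}Hu\le\|\sum_iu_ie_i\|_*^2/\lambda$. Summing over orthonormal bases of $W$ and $W^\perp$,

$$\mathrm{df}_n(\lambda)\le\dim W+\lambda^{-1}\sum_i\|e_i\|_*^2\le CF_n(\lambda).$$

*Lower bound.* We use radii like those of Mettu and Plaxton (2003). Let $\mu$ be the counting measure of the design, and put

$$h_i=\sup\big\{r\le1:r^\gamma\mu\{x:\|x-x_i\|<r\}\le\lambda\big\}.$$

The function $g=\phi\{(\cdot-x_i)/h_i\}$ has $g(x_i)=1$ and $\|Vg\|_2^2+\lambda J(g)\le(1+C_*)\lambda h_i^{-\gamma}$. Using its multiples in (4.1) gives $H_{ii}\ge ch_i^\gamma/\lambda$. It therefore suffices to show that $F_n(\lambda)\le1+C\sum_ih_i^\gamma/\lambda$.

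Call $x_i$ *good* if $h_j\ge h_i/2$ whenever $\|x_j-x_i\|\le h_i$. By repeatedly moving to a point that violates this condition, we reach from any $x_i$ a good point within distance $2h_i$ and with radius at most $h_i$.

Go through the good points in increasing order of $h_i$. Put $x_i$ in $Z$ if its closed ball of radius $h_i$ misses the balls already chosen. Then $\operatorname{dist}(x_i,Z)\le4h_i$ for all $i$.

A chosen ball of radius $h<1$ has mass at least $\lambda h^{-\gamma}$, so its points contribute at least $2^{-\gamma}\lambda$ to $\sum_jh_j^\gamma$. At most one chosen ball has radius one. Thus $|Z|\le1+2^\gamma\sum_jh_j^\gamma/\lambda$, as required. ∎

### 4.3. Proof of Theorem 2

*(a) Tolerance.* Knots of reach at least $r$ lie in distinct dyadic cubes of side $r$, so their poles are admissible.

Each increment in step 2 is less than $\tau$, since otherwise $p_i=1$. After step 3 has been applied to $Q$, every point of $\Omega$ within distance $r$ of $Q$ is within $r/2$ of a knot. The cube $Q$ is then never used again. Hence no counter exceeds $2\tau$, and at most $2^{\gamma+1}\tau r^{-\gamma}$ observations are assigned to a cube of side $r$.

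These observations lie within $2r$ of the owner, and a knot owns at most one cube of each side. Summing a geometric series, the observations assigned to a knot have load $C\tau$ at its pole. Lemma 2 gives (2.2) with tolerance $C\tau$.

*Size.* Put $\Sigma=\sum_{i\le n}p_i$. Step 1 inserts $E\Sigma$ knots on average. Step 3 is applied at most $\Sigma$ times, and inserts at most $6^d$ knots each time. Each knot adds at most $\dim\mathbb P_p$ to the size. Thus $ED_n\le C(1+E\Sigma)$.

We bound $E\Sigma$ as in Meyerson (2001) and Fotakis (2008). For any fixed set $G$ of indices, the expected sum of $p_i$ over $G$, up to and including the first index of $G$ sampled in step 1, is at most one. Indeed, it equals the probability that some index of $G$ is sampled.

Let $Z$ attain $F_n(\tau)$. Consider the observations assigned to their nearest center $z\in Z$, and let $a^\gamma$ be their average value of $\|x_i-z\|^\gamma$. Put $u^\gamma=(\log n)^{1/2}$. Divide these observations into the ball $\|x-z\|\le a$ and the rings $u^{j-1}a<\|x-z\|\le u^ja$. Since $\|x_i-z\|^\gamma\le na^\gamma$, there are at most $2+2\log n/\log\log n$ nonempty groups.

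After a group has been sampled, its later members have $\delta_i\le2u\max(a,\|x_i-z\|)$. Therefore

$$E\Sigma\le|Z|\Big(2+\frac{2\log n}{\log\log n}\Big)+2^{\gamma+1}(\log n)^{1/2}\,\frac{\Phi_Z(\mu)}{\tau},$$

and Theorem 1 gives the first bound.

For the second, group the observations by the cells of a partition of $\Omega$ into $Ch^{-d}$ cells of diameter at most $h$. This gives $E\Sigma\le Ch^{-d}+nh^\gamma/\tau$. Take $h=\min\{1,(\tau/n)^{1/(2s)}\}$.

*(b) The stream.* All responses are zero. Take $k$ disjoint open balls in $\Omega$ of a common radius $r_0\in[k^{-1/d}/4,1/2]$. For an integer $m\ge4^\gamma$, put

$$r_j=m^{-j/\gamma}r_0,\qquad b=\max(1,2C_*),\qquad w_j=\lceil b\tau r_j^{-\gamma}\rceil\le2b\tau r_j^{-\gamma}.$$

Treat the balls one after another. In a ball with center $z_0$, perform steps $j=1,\ldots,m$. At step $j$, the two *candidates* are $z_{j-1}\pm2r_j(1,0,\ldots,0)$. Choose one as $z_j$ by a fair coin, and present it $w_j$ times.

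The open balls of radius $r_j$ about the two candidates are disjoint, and lie in the ball of radius $r_{j-1}$ about $z_{j-1}$. Hence the balls about all the rejected candidates are pairwise disjoint.

The stream has length at most $C\tau k^{2s/d}m^m\le Cn^{1/2}m^m$. We may therefore take $m\ge c\log n/\log\log n$ and keep the length at most $n$. Repeat the last point until the length is $n$.

Let $Z$ consist of the $k$ final points $z_m$. Since $\|z_j-z_m\|\le3r_{j+1}$, each step contributes at most $2b3^\gamma\tau/m$ to $\Phi_Z$. Thus $F_n(\tau)\le Ck$, and $\mathrm{df}_n(\tau)\le Ck$ by Theorem 1.

*The size.* Call a candidate $z$ of step $j$ *resolved* at a given time if

$$g(z)^2\le r_j^\gamma J(g)/b$$

for every $g$ annihilated by all the functionals chosen so far. A resolved candidate stays resolved. By (2.2), the chosen candidate is resolved at the end of its step.

Let $N$ be the number of steps at whose start both candidates are resolved. At any other step, the chosen candidate is unresolved with conditional probability at least $1/2$, and then the size must increase. Hence

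$$2ED_n\ge km-EN. \tag{4.2}$$

The $N$ steps leave $N$ resolved rejected candidates with disjoint balls. Let $\phi_1,\ldots,\phi_N$ be the corresponding functions in Lemma 1(b). Let $W$ be the space of $a\in\mathbb R^N$ for which $\sum_la_l\phi_l$ is annihilated by $\ell_1,\ldots,\ell_n$. Then $\dim W\ge N-D_n$.

For $a\in W$, evaluation at the $l$th candidate gives $a_l^2\le C_*\|a\|_2^2/b\le\|a\|_2^2/2$. So the orthogonal projection onto $W$ has all diagonal entries at most $1/2$, and $\dim W\le N/2$.

Thus $N\le2D_n$, and (4.2) gives $ED_n\ge km/4$. Some fixed outcome of the coins satisfies the same bound. ∎

### 4.4. Analysis of one run

Let $\mu$ be the weighted design measure of the observations read, and $\mu_B$ the part in bucket $B$. Step 1 terminates because $wr^\gamma\to0$ and only finitely many counters are positive.

**Lemma 3.** *There is a constant $c_1\in(0,1]$ with the following properties.*

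*(a) The poles of the buckets are admissible, and there are at most $CF_\mu(\tau)$ buckets.*

*(b) If the run fails, then $F_\mu(\tau)\ge c_1M$.*

*(c) If it has not failed, then $\mu_B$ is supported within distance $2R_B$ of $c_B$, and*

$$\mu_B\{x:\|x-c_B\|>\rho\}\le C_1\tau\rho^{-\gamma}\quad\text{for all }\rho>0. \tag{4.3}$$

*(d) If it has not failed and has no $t$-summary for some $t\ge\tau$, then $F_\mu(t)\ge c_1M$.*

*Proof.* *The buckets.* Every box containing a member of $\mathcal T$ belongs to $\mathcal T$. Let $\Gamma_B$ be the set of boxes whose original buckets have been merged into $B$. By induction on the merges:

- the sets $\Gamma_B$ partition $\mathcal T$;
- every box of $\Gamma_B$ contains the base of $B$;
- the radii in $\Gamma_B$ are all the dyadic numbers from that of the base to $R_B$.

In particular, the bucket required in step 2 exists, and every minimal box of $\mathcal T$ is a base.

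Conversely, suppose that a base $I$ strictly contains a box $I'\in\mathcal T$. There is a box $I''$ of radius $r_I/2$ with $I'\subseteq I''\subset I$. To obtain it, move each coordinate of the center of $I$ by $r_I/2$ toward that of $I'$, leaving equal coordinates alone. The box $I''$ belongs to $\mathcal T$, and its bucket permits a further merge. Hence, once merging stops, the bases are exactly the minimal boxes of $\mathcal T$.

(a) For each dyadic $r\le R_B$, assign to $B$ a box of radius $r$ containing $c_B$. Use a member of $\Gamma_B$ if there is one, and otherwise the box centered at $c_B$, which lies outside $\mathcal T$. Distinct minimal boxes have distinct centers, so all the assigned boxes are distinct. A box meets at most $5^d$ boxes of its own radius, which proves admissibility.

Say that a point is *near* a box of radius $r$ if it is within $5r/8$ of the center. If two boxes have radii $r'<r$ and neither contains the other, the distance between their centers exceeds $r-r'$ and is a multiple of $r'$. It is therefore at least $r$, and no point is near both. So a point is near at most $2^d$ minimal boxes.

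Let $Z$ attain $F_\mu(\tau)$, and call a box *exposed* if some point of $Z$ is near it. If $I_r(x)$ is not exposed, then

$$\operatorname{dist}(x,Z)\ge r/8. \tag{4.4}$$

At most $2^d|Z|$ minimal boxes are exposed. A minimal box $I$ of radius $r<1$ entered $\mathcal T$ because its own counter exceeded $\tau$, so $\mu\{x:I_r(x)=I\}>\tau r^{-\gamma}$. If $I$ is not exposed, this set contributes at least $8^{-\gamma}\tau$ to $\Phi_Z(\mu)$. Each point lies in at most $2^d$ such sets. The number of buckets is thus at most $2^d\{1+|Z|+8^\gamma\Phi_Z(\mu)/\tau\}$.

(b) Failure through the number of buckets is covered by (a). Consider failure through $\Delta$.

A box with a positive counter lies outside $\mathcal T$, but inside a member of $\mathcal T$ of twice its radius. Suppose that a point is near two such boxes $I$ and $I'$, with $r_{I'}\le r_I/16$. The member of $\mathcal T$ containing $I'$ has diameter at most $r_I/4$, so it lies in $I$. This forces $I\in\mathcal T$, a contradiction. A point is therefore near at most $4\cdot2^d$ boxes with positive counters at any time.

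If $F_\mu(\tau)>M/2^{d+3}$, we are done. Otherwise each subtraction affects at least $M/2$ unexposed boxes. Everything subtracted from a counter was added by observations with that home. By (4.4),

$$M\Delta/2\le8^\gamma\Phi_Z(\mu)\le8^\gamma\tau F_\mu(\tau),$$

and $\Delta>\tau$ gives the claim.

(c) The total weight with a given home of radius $r$ is at most

$$(\tau+\Delta)r^{-\gamma}\le2\tau r^{-\gamma}. \tag{4.5}$$

Merges only shrink bases and increase reaches. An observation in $B$ with a home of radius $r$ therefore satisfies $\|x-c_B\|\le3r$ and $2r\le R_B$. At most $8^d$ homes of each radius contribute to $B$. Summing (4.5) over $r>\rho/3$ gives (4.3).

(d) Let $\rho_i$ be the distance from $x_i$ to the center of its bucket. We first show that

$$\sum_iw_i\rho_i^\gamma\le C\tau F_\mu(\tau). \tag{4.6}$$

Observations with $\rho_i\le2\operatorname{dist}(x_i,Z)$ contribute at most $2^\gamma\Phi_Z(\mu)$. Group the others by the dyadic cube $Q$ containing $x_i$ whose side $r$ satisfies $r<\rho_i\le2r$. The homes in a group have radii greater than $r/3$, and there are at most $C$ homes of each radius. By (4.5), each group contributes at most $C\tau$.

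To count the groups, let $S$ consist of $Z$ and the bucket centers, so that $|S|\le CF_\mu(\tau)$. For $r\in2^{\mathbb Z}$, choose maximal subsets $S_r\subseteq S$ with mutual distances greater than $r/8$, increasing as $r$ decreases.

A nonempty group yields two points of $S$ that are within $2r$ of $Q$ and more than $r/2$ apart. Hence there are two distinct points of $S_r$ within $3r$ of $Q$. They are at most $7r$ apart, so one of them lies in $S_r\setminus S_{64r}$. A point of $S$ lies in this difference for at most six values of $r$, and for each it is within $3r$ of at most $C$ cubes. There are thus at most $C|S|$ groups, proving (4.6).

Suppose now that $F_\mu(t)<c_1M$. Since $\tau F_\mu(\tau)\le tF_\mu(t)$, a small enough $c_1$ makes the left side of (4.6) at most $2^{-\gamma}Mt$. Let $r_i$ be dyadic with $r_i<\rho_i\le2r_i$, and put $r_i=0$ if $\rho_i=0$.

In each bucket, consider the nonnegative weights $u_i$ on its observations that preserve the moments of degree at most $2p$ and satisfy

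$$\sum_iu_ir_i^\gamma=\sum_iw_ir_i^\gamma,\qquad\sum_{i:r_i=r}u_i\le C_1tr^{-\gamma}\quad\text{for all dyadic }r.$$

This is a bounded polytope, and it contains $(w_i)$ by (4.3). Choose a vertex. Its number of positive coordinates is at most $\dim\mathbb P_{2p}+1$ plus the number of the displayed inequalities that are tight.

Each tight inequality contributes $C_1t$ to $\sum u_ir_i^\gamma$, so at most $M$ are tight over all buckets. Also, over all buckets, $\sum u_i\rho_i^\gamma\le2^\gamma\sum w_ir_i^\gamma\le Mt$. These vertices form a $t$-summary. ∎

**Lemma 4.** *Replacing the input of a run by a $t$-summary, together with the residual sums of squares, changes the square root of the weighted squared error of $g$ by at most $C\{tJ(g)\}^{1/2}$. Moreover, with $\nu=\sum_B\nu_B$, for every $Z$ and $0<\epsilon\le1$,*

$$\Phi_Z(\nu)\le(1+\epsilon)^{2\gamma}\Phi_Z(\mu)+C\epsilon^{-\gamma}Mt. \tag{4.7}$$

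*Proof.* Let $e_B$ be the residual sum of squares in $B$. Since the moments agree, every $\pi\in\mathbb P_p$ satisfies

$$\sum_{i\in B}w_i\{y_i-\pi(x_i)\}^2=e_B+\int(\hat\pi_B-\pi)^2d\nu_B.$$

So the two squared errors coincide when $g$ is replaced in each bucket by $\Pi_{c_B,R_B}g$. Both $\mu_B$ and $\nu_B$ have load $C_1t$. Lemma 2 and the triangle inequality give the first assertion.

For the second, let $D=\operatorname{dist}(c_B,Z)$, and let $W$ be the common mass of $\mu_B$ and $\nu_B$. The inequality $(a+b)^\gamma\le(1+\epsilon)^\gamma a^\gamma+(2/\epsilon)^\gamma b^\gamma$ gives

$$\Phi_Z(\nu_B)\le(1+\epsilon)^\gamma WD^\gamma+(2/\epsilon)^\gamma\int\|z-c_B\|^\gamma d\nu_B.$$

Points within $\epsilon D/2$ of $c_B$ are at distance at least $D/(1+\epsilon)$ from $Z$. Applying (4.3) to the remaining points,

$$WD^\gamma\le(1+\epsilon)^\gamma\Phi_Z(\mu_B)+C\epsilon^{-\gamma}\tau.$$

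Summing over at most $M$ buckets proves (4.7). ∎

### 4.5. Proof of Theorem 3

Every restart terminates. For a large enough threshold, no box is added to $\mathcal T$, and there are only $2^d$ buckets and at most $3^d$ positive counters. A first summary exists by Lemma 3(d), because $F_\mu(t)\to1$ as $t\to\infty$ and we shall take $c_1M>1$.

The bounds on storage and output size follow from the definitions. The output responses are linear in $y$, and $e$ is a nonnegative quadratic form in $y$, so $\tilde L_n$ is a surrogate. During step 1 it is exact.

*Repeated summaries.* Suppose that the input of a run, with design measure $\mu'$, was formed through summaries of levels $t_1,\ldots,t_k$. Then $t_{j+1}\ge At_j$, and the threshold of the run is at least $At_k$.

Apply (4.7) to the $j$th summary with $\epsilon=2^{j-k}$. The factors $(1+\epsilon)^{2\gamma}$ have a bounded product. If $A\ge2^{\gamma+1}$, then $\sum_j2^{\gamma(k-j)}t_j\le2t_k$. Hence $\Phi_Z(\mu')$ is at most $C$ times the sum of $Mt_k$ and the corresponding cost of the true design. At the current time $n$, this gives

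$$F_{\mu'}(u)\le C_2F_n(u)+C_2M/A\qquad\text{for }u\ge At_k, \tag{4.8}$$

with $C_2\ge1$ independent of $A$. If no summary has been formed, (4.8) holds for all $u$.

Fix $A=\max(2^{\gamma+1},2C_2/c_1)$ and $c_2=c_1/(2C_2)$. Call $u$ *certified* if $F_n(u)\ge c_2M$. A certified value stays certified as $n$ grows, and all smaller values are certified too. By Lemma 3 and (4.8), the following are certified:

- the threshold of any run that fails;
- any level $t$, at least the threshold of the current run, for which that run has no $t$-summary.

The initial level $(\delta/2)^\gamma$ is also certified. Each of the $M+1$ points either has its own center at distance less than $\delta/2$, or contributes at least one to $F_n$.

*The level of the output.* Whenever we restart from level $t$, the value $t/2$ is certified. Indeed, either $t$ is the initial level, or $t$ is the threshold of the run that just failed, or that run had no $t/2$-summary.

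The threshold $\tau$ kept by the restart either equals $At$, or follows a failed attempt at $\tau/A$. In both cases $\tau/(2A)$ is certified. The level $t_*$ of the output either equals $\tau$, or there is no $t_*/2$-summary. Thus $u=t_*/(2A)$ is certified.

*The tolerance.* Apply Lemma 4 to each summary in turn. Adding the same nonnegative term to two numbers cannot increase the difference of their square roots, so the intervening observations cause no extra error. The levels grow geometrically, and the output therefore has tolerance $\tau_n=Cu$, where $F_n(u)\ge c_2C_0K$.

Take $C_0$ large. Then (3.1) forces $(n/u)^{d/(2s)}\ge K$, which is the first bound on $\tau_n$.

If $\mathrm{df}_n(\lambda)\le K$, Theorem 1 gives $F_n(\lambda)\le CK<F_n(u)$, so $u<\lambda$. Consequently,

$$c_2C_0Ku\le uF_n(u)\le\lambda F_n(\lambda)\le C\lambda\{1+\mathrm{df}_n(\lambda)\},$$

which is the second bound. ∎

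### 4.6. Proof of Proposition 1

Regard $Q=L_n+\lambda J$ and $\tilde Q=\tilde L_n+\lambda J$ as quadratic forms in $(y,g)$. By (2.1), $|\tilde Q^{1/2}-Q^{1/2}|\le(\tau Q/\lambda)^{1/2}$. Hence $|\tilde Q-Q|\le\eta Q$ with $\eta=3(\tau/\lambda)^{1/2}\le1/2$. In particular, both minimizers exist, are unique, and are linear in $y$.

Put $h=\tilde f_n-\hat f_n$, and use the same letters for the associated bilinear forms. The two normal equations give

$$(1-\eta)\|h\|_\lambda^2\le\tilde Q(0,h)=(Q-\tilde Q)\{(y,\hat f_n),(0,h)\}\le\eta\,Q(y,\hat f_n)^{1/2}\|h\|_\lambda.$$

This proves (3.5), since $4\eta^2=\theta$.

The minimum in (3.5) is at most $\lambda J(f_0)$ when $y=Vf_0$, and is always at most $\|y\|_2^2$. The first fact gives $\|Eh\|_\lambda^2\le\theta\lambda J(f_0)$. The second shows that the linear functional $y\mapsto\psi(h)$ has squared norm at most $\theta v(\psi)$, so $\operatorname{var}\psi(h)\le\theta\sigma^2v(\psi)$.

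These two bounds give the inequality for $\psi$. For the last inequality, note that by (4.1), evaluation at $x_i$ has $v=H_{ii}$, and sum the variances over $i$. ∎

## References

Calandriello, D., Lazaric, A. and Valko, M. (2017). Distributed adaptive sampling for kernel matrix approximation. In *Proceedings of AISTATS*. arXiv:1803.10172.

Charikar, M., O'Callaghan, L. and Panigrahy, R. (2003). Better streaming algorithms for clustering problems. In *Proceedings of STOC*.

Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. In *Proceedings of APPROX/RANDOM*.

Dorronsoro, J. R. (1985). Mean oscillation and Besov spaces. *Canadian Mathematical Bulletin* **28**, 474–480.

Fefferman, C. (1983). The uncertainty principle. *Bulletin of the American Mathematical Society* **9**, 129–206.

Fotakis, D. (2006). Incremental algorithms for facility location and k-median. *Theoretical Computer Science* **361**, 275–313.

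Fotakis, D. (2008). On the competitive ratio for online facility location. *Algorithmica* **50**, 1–57.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Mettu, R. R. and Plaxton, C. G. (2003). The online median problem. *SIAM Journal on Computing* **32**, 816–832.

Meyerson, A. (2001). Online facility location. In *Proceedings of FOCS*.

Misra, J. and Gries, D. (1982). Finding repeated elements. *Science of Computer Programming* **2**, 143–152.

Quan, M. and Lin, Z. (2024). Optimal one-pass nonparametric estimation under memory constraint. *Journal of the American Statistical Association* **119**. arXiv:2208.08668.

Shi, B. and Phillips, J. M. (2021). A deterministic streaming sketch for ridge regression. In *Proceedings of AISTATS*. arXiv:2002.02013.

Shrivastava, N., Buragohain, C., Agrawal, D. and Suri, S. (2004). Medians and beyond: New aggregation techniques for sensor networks. In *Proceedings of SenSys*.

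Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *The Annals of Statistics* **12**, 898–916.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

Xue, D. and Yao, F. (2022). Dynamic penalized splines for streaming data. *Statistica Sinica* **32**, 1363–1380.

Yi, H., Wang, Z. and Zhao, X. (2026). Renewable estimation for generalized nonparametric regression with dynamic spline bases and likelihood pullback. arXiv:2611.20904.

Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *The Annals of Statistics* **50**. arXiv:2104.00846.
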